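# SHARP CONVERGENCE CONDITIONS FOR AN ISHIKAWA TYPE ALGORITHM WITH FROZEN VARIABLES FOR A SYSTEM OF VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Ishikawa type algorithm of Shen and Pang with fixed resolvents. Each of its two components takes an inner step with the other component frozen. The outer parameters satisfy $\sum\alpha_n=\infty$, and the product space has its Hilbert norm. The algorithm converges for all $K$-contractions and all parameters if and only if $K^2+K^4<1$. If $\sup\alpha_n<1$ and the inner parameters $\beta_n$ are nonincreasing, it converges weakly for all nonexpansive maps with a fixed point if and only if $\sum\alpha_n\beta_n^2<\infty$. For arbitrary $\beta_n$ and summable errors, we obtain a Cesàro type criterion that is exact up to a constant factor in $\beta_n$. Necessity is shown by one explicit cocoercive game in an infinite-dimensional space. For unconstrained cocoercive zero-sum games with a saddle point and a small step size, no condition on $\beta_n\in[0,1]$ is needed.

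**AMS Subject Classification:** 47J25, 47H09, 49J40

**Key Words:** system of variational inclusions, Ishikawa iterative algorithm, frozen variable, nonexpansive map, cocoercive game

## 1. Introduction

In 2011, Shen and Pang [1] introduced a perturbed Ishikawa algorithm for two coupled variational inclusions with $(H,\eta)$-monotone operators. The solutions are the fixed points of a map $Q=(T,S)$, but their algorithm is not the Ishikawa iteration [2] of $Q$. Having computed inner points $u_n,v_n$ from $(a_n,b_n)$, it evaluates $T$ at $(u_n,b_n)$ and $S$ at $(a_n,v_n)$. This enlarges the coupling terms in their estimates. They absorb these terms by letting certain strong monotonicity constants tend to infinity.

The ordinary Ishikawa iteration converges for every contraction, and it never increases the distance to a fixed point of a nonexpansive map. We ask how much of this survives when the other variable is frozen and the resolvents are kept fixed.

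Under the componentwise bounds of [1], nothing is lost, by a classical argument for asynchronous iterations [3] (Remark 4.1). In the Hilbert norm the answer is different. Theorem 4.1 gives the exact contraction threshold. Theorem 4.3 characterizes the parameters that work for all nonexpansive maps when $\sup\alpha_n<1$: exactly for nonincreasing $\beta_n$, and up to a constant factor for arbitrary $\beta_n$ with summable errors.

The closest earlier work concerns local gradient steps against a frozen opponent. Yoon, Choudhury and Loizou [4] assume quasi-strong monotonicity, and Zindari et al. [5] assume strong monotonicity. In both analyses the permitted step size vanishes with the modulus of monotonicity. We treat two local steps in cocoercive games with an equilibrium, without such a modulus. In Hilbert spaces, small nonincreasing steps with $\sum\gamma_n=\infty$ work for all these games exactly when $\sum\gamma_n^3<\infty$ (Corollary 4.1). In the zero-sum case a small constant step suffices (Theorem 4.4).

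Our sufficiency proof for nonexpansive maps regards freezing as a relative error. For the proximal point algorithm, Rockafellar [6] allowed summable relative errors and Han and He [7] allowed square summable ones. The sufficiency of $\sum\alpha_n\beta_n^2<\infty$ is an analogue of the latter result. Our weaker Cesàro condition was suggested by Sawyer's duality principle for decreasing functions [8]. For necessity we cannot choose the relative errors, since they must be produced by the map itself. Section 3 constructs a map that does this.

## 2. Preliminaries

All spaces are real Hilbert spaces, and $\|(a,b)\|^2=\|a\|^2+\|b\|^2$. An operator $A$ is *$\kappa$-cocoercive* if $\langle Az-Az',z-z'\rangle\ge\kappa\|Az-Az'\|^2$ for all $z,z'$. Standard facts on such operators, on projections and on weak convergence are taken from [9].

**Definition 2.1.** Sequences $\alpha_n\in(0,1]$ and $\beta_n\in[0,1]$ are *admissible* if $\sum\alpha_n=\infty$. Put $\bar\alpha=\sup\alpha_n$, $t_0=0$ and $t_{n+1}=t_n+\alpha_n$. For $t\ge0$, let $h_m(t)=\beta_n$ when $t_m+t\in[t_n,t_{n+1})$. Define $C_m\in[0,\infty]$ by
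$$C_m^2=\int_0^\infty\Big(\frac1t\int_0^th_m(\sigma)\,d\sigma\Big)^2dt .$$

All parameter sequences below are admissible.

**Lemma 2.1.** (i) *The function $\varphi_m(\sigma)=\int_\sigma^\infty h_m(t)\,dt/t$ has $L^2(0,\infty)$ norm $C_m$.*

(ii) *We have $C_m^2\le4\sum_{n\ge m}\alpha_n\beta_n^2$. If $\beta_n$ is nonincreasing, then $C_0^2\ge\sum\alpha_n\beta_n^2$.*

(iii) *Let $\Delta_0=[0,1)$, $\Delta_k=[4^{k-1},4^k)$ for $k\ge1$, and $c_{m,k}=2^{-k}\int_{\Delta_k}h_m$. Then $C_m^2\le1+64\sum_kc_{m,k}^2$.*

*Proof.* (i) By Tonelli's theorem, both squared norms equal $\iint h_m(t)h_m(t')/\max(t,t')\,dt\,dt'$.

(ii) The first bound is Hardy's inequality. The second holds because a nonincreasing function is at most its mean over $[0,t]$.

(iii) The interval $\Delta_0$ contributes at most $1$ to $C_m^2$. For $t\in\Delta_k$ with $k\ge1$, the mean of $h_m$ over $[0,t]$ is at most $4^{1-k}\sum_{j\le k}2^jc_{m,j}$. Hence $\Delta_k$ contributes at most $16\big(\sum_{j\le k}2^{j-k}c_{m,j}\big)^2$. Now apply Young's convolution inequality. □

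For a nonexpansive map $Q$, write $J_n=(1-\alpha_n)I+\alpha_nQ$ and $r(z)=\|Qz-z\|$.

**Lemma 2.2** (see [10]). *Let $Q$ be nonexpansive with a fixed point, and let $\bar\alpha<1$. If $\sum\|z_{n+1}-J_nz_n\|<\infty$, then $z_n$ converges weakly to a fixed point of $Q$.*

**Lemma 2.3.** *Let $Q$ be nonexpansive with a fixed point. Assume $\bar\alpha<1$ and $\limsup C_m<\sqrt{1-\bar\alpha}$. If*
$$\|z_{n+1}-J_nz_n\|\le\alpha_n\beta_nr(z_n)+\varepsilon_n,\qquad \varepsilon_n\ge0,\quad\sum\varepsilon_n<\infty,$$
*then $z_n$ converges weakly to a fixed point of $Q$.*

*Proof.* First,
$$r(J_nz)\le\|QJ_nz-Qz\|+\|Qz-J_nz\|\le r(z).\tag{1}$$
The identity for the squared norm of a convex combination also gives
$$\|J_nz-J_nz'\|^2+\alpha_n(1-\alpha_n)\big(r(z)-r(z')\big)^2\le\|z-z'\|^2.\tag{2}$$

For $t\ge0$, put $\psi_m^z(t)=r(J_{n-1}\cdots J_mz)$ when $t_m+t\in[t_n,t_{n+1})$, the empty product being $I$. This function is nonincreasing by (1). Summing (2) along two orbits gives
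$$\|\psi_m^z-\psi_m^{z'}\|_{L^2}\le(1-\bar\alpha)^{-1/2}\|z-z'\|.$$

Choose $\theta<1$ and $m_0$ with $C_m\le\theta\sqrt{1-\bar\alpha}$ for $m\ge m_0$. For these $m$, define
$$V_m(z)=\int_0^\infty h_m(t)\Big(\frac1t\int_0^t\psi_m^z\Big)dt=\int_0^\infty\varphi_m\psi_m^z .$$
Since $\psi_m^z=0$ at fixed points, Lemma 2.1(i) shows that $V_m$ is finite and $\theta$-Lipschitz. It is also nonnegative.

For $t<\alpha_m$, the mean of $\psi_m^z$ over $[0,t]$ equals $r(z)$. For $t>\alpha_m$, it is at least the mean over $[\alpha_m,t]$, which is the mean of $\psi_{m+1}^{J_mz}$ over $[0,t-\alpha_m]$. Therefore
$$V_m(z)\ge\alpha_m\beta_mr(z)+V_{m+1}(J_mz).$$
It follows that, for $n\ge m_0$,
$$V_{n+1}(z_{n+1})\le V_n(z_n)-(1-\theta)\alpha_n\beta_nr(z_n)+\theta\varepsilon_n .$$
Thus $\sum\alpha_n\beta_nr(z_n)<\infty$, and Lemma 2.2 applies. □

## 3. A System of Variational Inclusions and Two Special Cases

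The system of [1] asks for $a,b\in\mathcal H$ such that
$$0\in F(a,b)+M(f(a)),\qquad 0\in G(a,b)+N(g(b)).\tag{3}$$
Here $M$ is $(H_1,\eta)$-monotone, $N$ is $(H_2,\eta)$-monotone, and $H_1,H_2$ are strictly $\eta$-monotone. By [1, Lemma 3.1], for $\rho,\lambda>0$ its solutions are the fixed points of $Q=(T,S)$, where
$$\begin{aligned}T(a,b)&=a-f(a)+(H_1+\rho M)^{-1}\big[H_1(f(a))-\rho F(a,b)\big],\\ S(a,b)&=b-g(b)+(H_2+\lambda N)^{-1}\big[H_2(g(b))-\lambda G(a,b)\big].\end{aligned}$$

Write $A=(F,G)$. Suppose $H_1=H_2=f=g=I$, $\eta(u,v)=u-v$ and $\lambda=\rho$. Then $Q$ is nonexpansive whenever $A$ is $\kappa$-cocoercive and $\rho\le2\kappa$. If also $M=N=0$, then $Q=I-\rho A$, and we call the system *unconstrained*. Every self-map of $\mathcal H\times\mathcal H$ arises from an unconstrained system.

**Example 3.1.** Let $E$ be the space of square summable complex sequences $(x_k)_{k\ge0}$, with its real inner product. Put $(Bx)_k=i2^{-k}x_k$. Then $B$ is injective, $B^*=-B$ and $\|B\|=1$.

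Let $\mathcal H=E\times\mathbb R$, and let $P$ be the projection onto the cone $\{(w,\sigma):\|w\|\le\sigma\}$. The convex function $\chi=\frac12(\|\cdot\|^2+\|P\cdot\|^2)$ has gradient $I+P$, and
$$(I+P)(w,0)=\big(\tfrac32w,\tfrac12\|w\|\big).\tag{4}$$
For $a=(x,s)$ and $b=(y,s')$, define
$$L_\pm(a,b)=\big(B(x+y)\pm(x-y),\ \pm(s-s')\big),\qquad\Psi=\chi\circ L_++\chi\circ L_-,$$
$$F=\nabla_a\big[\Psi+\langle x,By\rangle\big],\qquad G=\nabla_b\big[\Psi-\langle x,By\rangle\big].$$
Thus $F$ and $G$ are the gradients of two players' costs, each convex in that player's variable.

**Lemma 3.1.** *In Example 3.1, $A$ is positively homogeneous and $\frac1{25}$-cocoercive, and $G(a,b)=F(b,a)$. The zeros of $A$ are the points $((0,s),(0,s))$, $s\in\mathbb R$.*

*Proof.* Homogeneity follows from that of $P$. Exchanging $a$ and $b$ exchanges $L_+$ and $L_-$ and changes the sign of $\langle x,By\rangle$. This proves the symmetry.

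Put $L=(L_+,L_-)$ and $Z(a,b)=((By,0),(Bx,0))$. Then $Z$ is skew, and
$$A=L_+^*(I+P)L_++L_-^*(I+P)L_-+Z.$$
From
$$\|Lz\|^2=2\big(\|B(x+y)\|^2+\|x-y\|^2+(s-s')^2\big)$$
we get $\|L\|\le2$ and $\|Zz\|\le\frac12\|Lz\|$. Since $P$ is monotone and nonexpansive,
$$\langle Az-Az',z-z'\rangle\ge\|L(z-z')\|^2,\qquad\|Az-Az'\|\le\tfrac92\|L(z-z')\|.$$
These inequalities give cocoercivity. With $z'=0$, they also show that $Az=0$ if and only if $Lz=0$. □

The next lemma shows that a frozen step pushes the iterate along the line of solutions, always in the same direction.

**Lemma 3.2.** *In Example 3.1, put $R=B+6B^*B$. Let $a=(x,s)$, $0\le\gamma\le\frac1{25}$ and $u=a-\gamma F(a,a)$. Then*
$$F(a,a)=(Rx,0),\qquad F(u,a)=\big(Rx-3\gamma(I+B^*B)Rx,\ -\omega\big),$$
*where $\omega\ge\frac23\gamma\|Bx\|$.*

*Proof.* Put $w_\pm=B(x+y)\pm(x-y)$. By (4),
$$F\big((x,s),(y,s)\big)=\Big(3B^*B(x+y)+3(x-y)+By,\ \tfrac12(\|w_+\|-\|w_-\|)\Big).$$
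This gives both formulas, with
$$\omega=\tfrac12(\|w+\zeta\|-\|w-\zeta\|),\qquad\zeta=\gamma Rx,\qquad w=B(2x-\zeta).$$
Since $B$ is skew, $\langle w,\zeta\rangle=2\gamma\|Bx\|^2$. Also $\|\zeta\|\le7\gamma\|Bx\|\le\frac12\|Bx\|$, so
$$\|w+\zeta\|+\|w-\zeta\|\le4\|Bx\|+4\|\zeta\|\le6\|Bx\|.$$
For $x\ne0$ we obtain
$$\omega=\frac{2\langle w,\zeta\rangle}{\|w+\zeta\|+\|w-\zeta\|}\ge\frac23\gamma\|Bx\|.$$
The case $x=0$ is trivial. □

Our second special case is the *zero-sum* case, in which $F=\nabla_a\Phi$ and $G=-\nabla_b\Phi$ for a Fréchet differentiable function $\Phi$. If $A$ is monotone, then $\Phi$ is convex in $a$ and concave in $b$. Put
$$\begin{aligned}D_b(a',a)&=\Phi(a',b)-\Phi(a,b)-\langle F(a,b),a'-a\rangle,\\ D'_a(b',b)&=\Phi(a,b)-\Phi(a,b')-\langle G(a,b),b'-b\rangle.\end{aligned}$$
Each of these Bregman distances controls both components of $A$.

**Lemma 3.3.** *In the zero-sum case, if $A$ is $1$-cocoercive, then*
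$$\|A(a',b)-A(a,b)\|^2\le25D_b(a',a),\qquad\|A(a,b')-A(a,b)\|^2\le25D'_a(b',b).$$

*Proof.* By symmetry it suffices to prove the first inequality. Write $D=D_b(a',a)$ and $\bar a=(a+a')/2$. Convexity on the two halves of the segment $[a,a']$, followed by cocoercivity, gives
$$D\ge\langle F(\bar a,b)-F(a,b),\bar a-a\rangle\ge\|A(\bar a,b)-A(a,b)\|^2.$$

The function
$$\Theta(x,y)=\Phi(a+x,y)+\Phi(a'+x,y)-2\Phi(\bar a+x,y)$$
is nonnegative and has a $4$-Lipschitz gradient. The descent lemma therefore gives $\|\nabla\Theta\|^2\le8\Theta$. Since $\Theta(0,b)=D-2D_b(\bar a,a)\le D$, we get
$$\|A(a,b)+A(a',b)-2A(\bar a,b)\|^2\le8D.$$
Hence $\|A(a',b)-A(a,b)\|\le(\sqrt8+2)\sqrt D\le5\sqrt D$. □

## 4. The Algorithm with Frozen Variables and Convergence Analysis

The following is the algorithm of [1] with fixed resolvents.

**Algorithm 4.1.** Given $z_0=(a_0,b_0)$, define $z_n=(a_n,b_n)$ by
$$\begin{aligned}u_n&=(1-\beta_n)a_n+\beta_n[T(a_n,b_n)+q_n],& a_{n+1}&=(1-\alpha_n)a_n+\alpha_n[T(u_n,b_n)+p_n],\\ v_n&=(1-\beta_n)b_n+\beta_n[S(a_n,b_n)+q'_n],& b_{n+1}&=(1-\alpha_n)b_n+\alpha_n[S(a_n,v_n)+p'_n].\end{aligned}$$

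Put $\varepsilon_n=\alpha_n(\|p_n\|+\|p_n'\|+\|q_n\|+\|q_n'\|)$. We call the errors *summable* if $\sum\varepsilon_n<\infty$.

For $z=(a,b)$, let $(u,v)=(1-\beta)z+\beta Qz$ and $W_\beta z=(T(u,b),S(a,v))$. The error-free step is $\Gamma_n=(1-\alpha_n)I+\alpha_nW_{\beta_n}$. If $Q$ is nonexpansive, then $\|W_\beta z-Qz\|^2\le\|u-a\|^2+\|v-b\|^2$. Consequently,
$$\|W_\beta z-Qz\|\le\beta r(z),\qquad\|z_{n+1}-\Gamma_nz_n\|\le\varepsilon_n.\tag{5}$$

**Theorem 4.1.** *Let $0<K<1$. If $K^2+K^4<1$, then Algorithm 4.1 converges strongly to the fixed point for every $K$-Lipschitz map $Q$, all admissible parameters and all errors tending to zero. If $K^2+K^4\ge1$, it fails to converge for a linear map of norm $K$ on $\mathbb R^2\times\mathbb R^2$, with $\alpha_n=\beta_n=1$ and no errors.*

*Proof.* Translate the fixed point to $0$. We claim that
$$\|W_\beta z\|^2\le(K^2+K^4)\|z\|^2.\tag{6}$$
This is clear for $\beta=0$. Otherwise put $c=\beta/2\in(0,\frac12]$, $e=Qz-z$ and $\Sigma(a,b)=(a,-b)$. The points $(u,b)$ and $(a,v)$ are $z+ce\pm c\Sigma e$. Write their images under $Q$ as $w\pm d$. Then $W_\beta z=w+\Sigma d$, and
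$$\|w\|^2+\|d\|^2\le K^2\big(\|z+ce\|^2+c^2\|e\|^2\big),\qquad\|d\|\le Kc\|e\|.$$
Since $1/c\ge1/(1-c)$, it follows that
$$\begin{aligned}\|W_\beta z\|^2\le\frac{\|w\|^2}{1-c}+\frac{\|d\|^2}{c}&\le K^2\Big(\frac{\|z+ce\|^2}{1-c}+c\|e\|^2\Big)\\&=K^2\Big(\|z\|^2+\frac c{1-c}\|Qz\|^2\Big).\end{aligned}$$
This proves (6). If $K'=\sqrt{K^2+K^4}<1$, then (5) gives
$$\|z_{n+1}\|\le\big(1-(1-K')\alpha_n\big)\|z_n\|+o(\alpha_n).$$
Since $\sum\alpha_n=\infty$, we conclude that $z_n\to0$.

For the converse, take $\mathcal H=\mathbb C$, $q=iK$ and $q'=q(q+1)/(q-1)$. Define
$$T(a,b)=\tfrac12\big(q(a+b)+q'(a-b)\big),\qquad S(a,b)=T(b,a).$$
Then $Q$ acts as $q$ on the diagonal and as $q'$ on its orthogonal complement, so $\|Q\|=K$. Starting from $a_0=b_0=1$, we get $a_n=b_n=(q+q^2)^n$. This sequence does not converge, since $|q+q^2|^2=K^2+K^4\ge1$ and $q+q^2\ne1$. □

**Remark 4.1.** The proof of [1, Theorem 3.1] bounds $T$ and $S$ by a $2\times2$ matrix of Lipschitz constants with column sums less than one. Such a map is a contraction in a weighted maximum norm. In that norm, $(u,b)$ and $(a,v)$ are no farther from the fixed point than $z$ is. Under these stronger bounds, Algorithm 4.1 therefore converges for all admissible parameters and all errors tending to zero.

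We now turn to nonexpansive maps.

**Lemma 4.1.** *Let $U_n$ be bounded diagonal operators on $E$ whose $k$-th entries have modulus at least $1-\frac12\alpha_n4^{-k}$. If $\sup_mC_m=\infty$, there are $x_0,e_n\in E$ with $\sum\|e_n\|<\infty$ such that the sequence $x_{n+1}=U_nx_n+e_n$ satisfies*
$$\sum\alpha_n\beta_n\|Bx_n\|=\infty.$$
*If $C_0=\infty$, all $e_n$ can be taken to be zero.*

*Proof.* By Lemma 2.1(iii), for each $j\ge1$ there are an index $m_j$ and a nonnegative vector $\xi^j$ with
$$\|\xi^j\|\le2^{-j},\qquad\sum_k\xi^j_kc_{m_j,k}\ge j.$$
If $C_0=\infty$, take every $m_j=0$.

Put $\xi^{(m)}=\sum_{j:\,m_j=m}\xi^j$ and $x_0=\xi^{(0)}$. Let the $k$-th entry of $e_n$ have modulus $\xi_k^{(n+1)}$ and the same argument as $(U_nx_n)_k$, with any argument if the latter is zero. Then $\sum\|e_n\|\le1$. Since $1-t/2\ge\exp(-t)$ on $[0,1]$,
$$|x_{n,k}|\ge\exp\big(-4^{-k}(t_n-t_m)\big)\,\xi_k^{(m)}\qquad(n\ge m).$$
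If $t\in\Delta_k$ and $t_m+t\in[t_n,t_{n+1})$, then $t_n-t_m<4^k$. Hence $\|Bx_n\|\ge\frac13\,2^{-k}\xi^{(m)}_k$. Integrating against $h_m$ gives
$$\sum_{n\ge m}\alpha_n\beta_n\|Bx_n\|\ge\frac13\sum_k\xi_k^{(m)}c_{m,k}.$$
For $m=m_j$, the right side is at least $j/3$. □

**Theorem 4.2.** (i) *Assume $\bar\alpha<1$ and $\limsup C_m<\sqrt{1-\bar\alpha}$. If $Q$ is nonexpansive with a fixed point and the errors are summable, then Algorithm 4.1 converges weakly to a fixed point.*

(ii) *Let $Q=I-\rho A$, with $A$ from Example 3.1 and any $0<\rho\le\frac1{25}$. If $\sup_mC_m=\infty$, then $\|z_n\|\to\infty$ for some starting point and some summable errors. If $C_0=\infty$, this happens without errors.*

*Proof.* Part (i) follows from (5) and Lemma 2.3.

For (ii), take $a_0=b_0=(x_0,0)$, $q_n=q_n'=0$ and $p_n=p_n'=(e_n/\alpha_n,0)$. By symmetry, $a_n=b_n=(x_n,s_n)$ for all $n$, and
$$a_{n+1}=a_n-\alpha_n\rho\big[\beta_nF(a_n,a_n)+F(u_n,a_n)\big]+(e_n,0).$$
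Lemma 3.2 with $\gamma=\beta_n\rho$ gives
$$x_{n+1}=U_nx_n+e_n,\qquad s_{n+1}\ge s_n+\tfrac23\rho^2\alpha_n\beta_n\|Bx_n\|.$$
Here $U_n$ is diagonal, with entries
$$1-\alpha_n\rho\,\theta_{n,k}\big(i2^{-k}+6\cdot4^{-k}\big),\qquad\theta_{n,k}=1+\beta_n-3\beta_n\rho(1+4^{-k})\in[1,2].$$
Their real parts are at least $1-12\rho\alpha_n4^{-k}\ge1-\frac12\alpha_n4^{-k}$. Choosing $x_0$ and $e_n$ by Lemma 4.1, we get $s_n\to\infty$. □

Call $(\alpha_n,\beta_n)$ *stable* if Algorithm 4.1 converges weakly to a fixed point for every Hilbert space $\mathcal H$, every nonexpansive $Q$ with a fixed point, every starting point and all summable errors.

**Theorem 4.3.** *Assume $\bar\alpha<1$.*

(i) *If $\beta_n$ is nonincreasing, then $(\alpha_n,\beta_n)$ is stable if and only if $\sum\alpha_n\beta_n^2<\infty$. When this series diverges, there is an unbounded error-free orbit.*

(ii) *For arbitrary $\beta_n\in[0,1]$, the pair $(\alpha_n,\delta\beta_n)$ is stable for some $\delta\in(0,1]$ if and only if $\sup_mC_m<\infty$.*

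*Proof.* In (i), Lemma 2.1(ii) gives $C_m\to0$ if the series converges and $C_0=\infty$ otherwise. In (ii), multiplying $\beta_n$ by $\delta$ multiplies every $C_m$ by $\delta$. Both parts now follow from Theorem 4.2. □

**Example 4.1.** Monotonicity cannot be omitted from Theorem 4.3(i). Let $\alpha_n=\frac14$, and let $\beta_n$ be the indicator of the perfect cubes. If $k^3\ge m$ is the first cube not below $m\ge1$, then
$$\int_0^th_m\le\min\{t,\tfrac14\}+\tfrac14\min\{4t/(3k^2),(4t)^{1/3}\}.$$
Dominated convergence gives $\limsup C_m^2\le\frac12<1-\bar\alpha$. So these parameters are stable, although $\sum\alpha_n\beta_n^2=\infty$. For the indicator of the perfect squares, $\int_0^th_0$ has order $\sqrt t$. Then $C_0=\infty$, and stability fails.

**Remark 4.2.** When $C_0=\infty$, uniqueness of the solution does not restore boundedness. Let $Q$ be as in Theorem 4.2(ii). By homogeneity, for each $j$ some error-free orbit starts at norm at most $2^{-j}$ and reaches norm greater than $j$. By continuity, this persists for $K_jQ$ with some $K_j<1$. The direct sum of the maps $K_jQ$ is nonexpansive, has $0$ as its only fixed point, and has an unbounded orbit.

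In the zero-sum case, the restriction on $\beta_n$ disappears.

**Theorem 4.4.** *Consider an unconstrained zero-sum system in which $A$ is $\kappa$-cocoercive and has a zero. Let $0<\rho\le\kappa/25$. For all admissible parameters and all summable errors, Algorithm 4.1 converges weakly to a zero of $A$.*

*Proof.* By scaling, assume $\kappa=1$. Let $z^*=(a^*,b^*)$ be a zero, and fix $n$. For $z=(a,b)$, put
$$(u,v)=z-\beta_n\rho Az,\qquad Y=(F(u,b),G(a,v)).$$
Then $\Gamma_nz=z-\alpha_n\rho(\beta_nAz+Y)$. The definitions of $D$ and $D'$ give
$$\begin{aligned}\langle F(u,b),a-a^*\rangle&=\Phi(a,b)-\Phi(a^*,b)+D_b(a^*,u)-D_b(a,u),\\ \langle G(a,v),b-b^*\rangle&=\Phi(a,b^*)-\Phi(a,b)+D'_a(b^*,v)-D'_a(b,v).\end{aligned}$$
On adding these identities, $\Phi(a,b)$ cancels. Since $Az^*=0$, the remaining duality gap is
$$\Phi(a,b^*)-\Phi(a^*,b)=D_{b^*}(a,a^*)+D'_{a^*}(b,b^*).$$

By Lemma 3.3,
$$\begin{aligned}D_b(a^*,u)+D'_{a^*}(b,b^*)&\ge\tfrac1{25}\big(\|A(u,b)-A(a^*,b)\|^2+\|A(a^*,b)\|^2\big)\\&\ge\tfrac1{50}\|A(u,b)\|^2.\end{aligned}$$
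In the same way, $D'_a(b^*,v)+D_{b^*}(a,a^*)\ge\frac1{50}\|A(a,v)\|^2$. Since $A$ is $1$-Lipschitz, both $\|A(u,b)\|$ and $\|A(a,v)\|$ are at least $(1-\rho)\|Az\|$, and
$$D_b(a,u)+D'_a(b,v)\le\tfrac12\rho^2\|Az\|^2.$$
Therefore
$$\langle Y,z-z^*\rangle\ge\Big(\frac{(1-\rho)^2}{25}-\frac{\rho^2}2\Big)\|Az\|^2\ge\frac1{30}\|Az\|^2.$$

We also have $\langle Az,z-z^*\rangle\ge\|Az\|^2$ and $\|\beta_nAz+Y\|\le(1+2\beta_n)\|Az\|$. Because $2(\beta+\frac1{30})-\frac1{25}(1+2\beta)^2\ge\frac1{40}$ on $[0,1]$, we obtain
$$\|\Gamma_nz-z^*\|^2\le\|z-z^*\|^2-\frac{\alpha_n\rho}{40}\|Az\|^2.$$

Together with (5), this shows that $\|z_n-z^*\|$ converges for each zero $z^*$, and that $\sum\alpha_n\|Az_n\|^2<\infty$. Moreover,
$$\|Az_{n+1}-Az_n\|\le\alpha_n\|Az_n\|+\varepsilon_n.$$
Hence the sequence $\|Az_n\|^2$ has summable increments, and its limit is zero because $\sum\alpha_n=\infty$. By the demiclosedness principle, every weak cluster point of $z_n$ is a zero of $A$. Opial's lemma completes the proof. □

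With $\alpha_n=\beta_n=1$, an unconstrained system gives the deterministic method of [4, 5] with two local steps and step size $\rho$. For variable step sizes, that method is
$$\begin{aligned}u_n&=a_n-\gamma_nF(a_n,b_n),&a_{n+1}&=u_n-\gamma_nF(u_n,b_n),\\ v_n&=b_n-\gamma_nG(a_n,b_n),&b_{n+1}&=v_n-\gamma_nG(a_n,v_n).\end{aligned}\tag{7}$$

**Corollary 4.1.** *Let $\gamma_n\in(0,\kappa/2]$ be nonincreasing, with $\sum\gamma_n=\infty$. If $\sum\gamma_n^3<\infty$, then (7) converges weakly to a zero for every $\kappa$-cocoercive $A$ that has a zero. If $\sum\gamma_n^3=\infty$, then (7) has an unbounded orbit for the game of Example 3.1, scaled to be $\kappa$-cocoercive.*

*Proof.* By scaling, assume $\kappa=\frac1{25}$. Put $\alpha_n=\beta_n=25\gamma_n\le\frac12$ and $Q=I-\frac2{25}A$. Then $Q$ is nonexpansive, $J_n=I-2\gamma_nA$, and
$$\|z_{n+1}-J_nz_n\|\le25\gamma_n^2\|Az_n\|\le\alpha_n\beta_nr(z_n).$$
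The first assertion follows from Lemmas 2.1(ii) and 2.3.

For the second, $C_0=\infty$ by Lemma 2.1(ii). On symmetric orbits, Lemma 3.2 gives
$$x_{n+1}=U_nx_n,\qquad s_{n+1}\ge s_n+\tfrac23\gamma_n^2\|Bx_n\|.$$
The diagonal entries of $U_n$ are
$$1-\gamma_n\big(2-3\gamma_n(1+4^{-k})\big)\big(i2^{-k}+6\cdot4^{-k}\big).$$
Their real parts are at least $1-\frac12\alpha_n4^{-k}$, so Lemma 4.1 provides $x_0$ with $s_n\to\infty$. □

**Remark 4.3.** Example 3.1 is infinite-dimensional, and we do not determine the stable parameters in a fixed finite dimension. For nonmonotone $\beta_n$, Theorem 4.2 leaves undecided the case in which $\sup C_m<\infty$ and $\limsup C_m\ge\sqrt{1-\bar\alpha}$. The constant $25$ in Theorem 4.4 is not optimized.
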